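# Growing Versus Moldable Schedules for Monotone Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moldable job runs on a number of machines that is fixed when it starts. We ask how much makespan this costs compared with *growing* schedules, in which a running job may take on further machines but releases none before it completes. Jobs are monotone, and a growing job is charged the work of its final allotment. For jobs with linear speedup up to a cap, this is the usual way of measuring progress. We show that every growing schedule on $m$ machines can be turned into a contiguous moldable schedule on $m+50$ machines that is longer by a factor of at most $\frac{2\sqrt e}{2\sqrt e-1}\approx1.4353$. No smaller factor is possible, even without contiguity and with $o(m)$ additional machines. Thus the constant that Edler, Jansen and Ohnesorge (2026) obtained as the ratio of one algorithm is the exact asymptotic cost of forbidding growth. Without additional machines we prove an upper bound of $\frac32$.

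**Keywords.** Scheduling, Moldable Jobs, Malleable Jobs, Worst-Case Ratio.

## 1 Introduction

We are given $n$ jobs and $m$ identical machines. On $k$ machines, job $j$ has processing time $t_j(k)$ and work $w_j(k)=k\,t_j(k)$. All jobs are *monotone*: $t_j$ is non-increasing and $w_j$ is non-decreasing. A *moldable* schedule runs each job without interruption on a fixed set of machines. It is *contiguous* if each of these sets is an interval.

The moldable problem has been studied extensively. The first guarantees of $2$ [TWY92, LT94] were followed by $\frac32+\varepsilon$ [MRT07], an approximation scheme for the non-contiguous variant [JT08, JL18], and a pseudo-polynomial $(\frac54+\varepsilon)$-approximation for the contiguous one [JR19]. Jansen and Ohnesorge [JO26] gave a fast algorithm with ratio below $\frac32$. Edler, Jansen and Ohnesorge [EJO26] then showed that its ratio is, up to $\varepsilon$, exactly
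$$\lambda^*:=\frac{2\sqrt e}{2\sqrt e-1}.$$

In their worst case, one wide job has to be placed on a staircase of other jobs. There is enough room above the staircase, but the room is not rectangular. A job that could take over machines as they become free would fill it exactly. This suggests our question: *how much can be gained by letting running jobs grow?*

**Definition.** A *growing schedule* assigns to each job $j$ a completion time $C_j$ and a set of $c_j$ machines. On each of these machines, $j$ occupies one interval $[s,C_j)$ with $0\le s<C_j$, called a *piece*. The pieces of $j$ have total length at least $w_j(c_j)$, and pieces on the same machine are disjoint.

Thus a job is configured for $c_j$ threads, which share the machines that have arrived so far. If jobs have linear speedup up to a cap, the optimum is that of the usual malleable model restricted to non-decreasing allotments. Sadykov [Sad12] calls such schedules *ascending* and proves a dominance result for total weighted completion time. By reversing time, our results also hold when all jobs may only shrink.

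**Theorem 1.** *If monotone jobs have a growing schedule with makespan $d$ on $m$ machines, then they have a contiguous moldable schedule with makespan at most $\lambda^*d$ on $m+50$ machines.*

The factor is best possible.

**Lemma 2.** *For every $\rho<\lambda^*$ there are $\eta>0$ and monotone instances with arbitrarily large $m$ such that a growing schedule on $m$ machines has makespan at most $1$, while every moldable schedule on at most $(1+\eta)m$ machines, contiguous or not, has makespan at least $\rho$.*

Without additional machines we do not determine the exact factor. Lemma 2 and the next theorem place it in $[\lambda^*,\frac32]$.

**Theorem 3.** *If monotone jobs have a growing schedule with makespan $d$ on $m$ machines, then they have a contiguous moldable schedule with makespan at most $\frac32d$ on $m$ machines.*

**Table 1.** Worst-case ratio of the moldable makespan to the growing makespan on $m$ machines.

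| Ratio | Machines for the moldable schedule | Source |
|---|---|---|
| at most $2$ | $m$ | area arguments, as in [TWY92, LT94] |
| between $\lambda^*$ and $\frac32$ | $m$ | **This work** |
| exactly $\lambda^*$ | $m+K$, for any constant $K\ge50$ | **This work** |

We know of no earlier bound below $2$. None exists if jobs may both grow and shrink. For example, $n$ jobs with work $2-\frac1n$ and linear speedup up to two machines can share $2n-1$ machines and finish at time $1$, whereas their moldable optimum is $2-\frac1n$.

The knapsack relaxations of [MRT07, JO26, EJO26] are not valid for growing schedules. On two machines, a sequential job of length $0.6$ and a job with $t(1)=1.4$, $t(2)=0.7$ have a growing schedule of makespan $1$, but the relaxations count three machines. We use weights derived from the growing schedule instead.

Several of our tools are known. Two-shelf schedules, the pairing of short jobs and the greedy insertion of small jobs go back to [MRT07]. Placing a job on the least loaded machines and analysing this by an integral appears in [FMP19, JO26, EJO26]. The instance for Lemma 2 adapts the one in [EJO26], whose moldable optimum is $1$, by making its small jobs sequential. Our main contribution is the upper bounds, where any number of jobs may grow.

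**Organization of the Paper.** Section 2 proves Theorem 1 and Section 3 proves Theorem 3. Appendix A contains the instance for Lemma 2, and Appendix B verifies three inequalities.

### 1.1 Preliminaries

Fix a growing schedule and scale it so that $d=1$. Let $\lambda\in\{\lambda^*,\frac32\}$ be the target makespan, and put $\mu:=\lambda-1$ and $\theta:=\lambda/2$. We write $y_+:=\max\{y,0\}$.

Let $W_j$ be the total length of the pieces of $j$, and define
$$p_j:=W_j/c_j\le C_j,\qquad \gamma_j:=\lceil W_j/\lambda\rceil\le c_j .$$
By monotony, $t_j(k)\le W_j/k$ for $k\le c_j$. We only use such allotments, and we reserve exactly $W_j/k$ time units. When the job is clear, we drop its index, except on $p_j$.

A job is *small* if $W_j\le\mu$ and *big* otherwise. A big job is *flat* if $p_j\le\mu$ and *tall* if $p_j>\theta$.

**Lemma 4.** *A tall job $j$ has at least $\gamma_j$ pieces that start before $\theta$. All such pieces of tall jobs lie on distinct machines.*

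*Proof.* If $k$ pieces start before $\theta$, then $W\le k\theta+c(1-\theta)$. With $c<W/\theta$ this gives $W<k\theta^2/\mu\le k\lambda$, since $\lambda\ge\frac43$. All these pieces contain time $\theta$. ∎

A *block* consists of one job, or two consecutive jobs, running from time $0$ on a common set of machines. Its length is the *load* of these machines. A machine that carries only a block of load at least $\theta$ is *open*.

Let $\ell_1\le\ell_2\le\cdots$ be the loads of the open machines. To *try $j$ on top*, we look for the least $k\le c_j$ with $\ell_k+W_j/k\le\lambda$. If it exists, $j$ runs on these $k$ machines and ends at time $\lambda$. The machines are then *covered* and no longer open.

Both of our algorithms have the following form. They differ only in Step 1.

> **Algorithm 1.** Sort the big jobs by non-increasing $p_j$.
> 1. Place the jobs in this order until some job $b$, the *bridge*, cannot be placed for lack of idle machines. If there is no such job, go to Step 3.
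> 2. Open each of the $q$ idle machines with a dummy block of load $\theta$. Try $b$ and all later big jobs on top. *Fail* if one does not fit.
> 3. Make the schedule contiguous, delete the dummies, and insert the small jobs.

For Step 3, sort the blocks by non-decreasing load and the upper jobs by non-increasing length, counting missing ones as zero. This is feasible. Among $N$ machines, the $i$ with the longest upper parts and the $N-i+1$ with the largest loads had a machine in common before sorting.

Each machine now has a single free interval, and we put small jobs sequentially at the start of these intervals. If a small job fits nowhere, then each of these machines is busy for more than one time unit.

**Weights.** Suppose that Algorithm 1 fails at job $f$. Step 1 will always place all tall jobs, so $p_f\le\theta$. Let $J$ consist of the big jobs up to and including $f$, and set
$$p:=\max\{p_f,\mu\},\qquad x:=p-\mu,\qquad T:=1-x=\lambda-p\ge\theta .$$

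Consider a piece of $j\in J$. Its *feeder* is the last job of $J$ that precedes it on its machine in the growing schedule. A piece without a feeder is *leading*. The *base* $\beta$ of the piece is the completion time of its feeder, or $0$ if it is leading. Its *weight* is $(\min\{C_j,T\}-\beta)_+$.

Let $v_j$ be the total weight of $j$ and $a_j$ its number of leading pieces. We call $j$ *needy* if $v_j<\min\{W_j,\gamma_jT\}$.

**Lemma 5.**
1. $\sum_{j\in J}v_j\le mT$.
2. $v_j\ge W_j-c_jx$ *and* $v_j\ge a_j\min\{C_j,T\}$. *If $C_j\le T$, then $v_j\ge W_j$.*
3. *If $x>0$, then $p_j\ge p$ for all $j\in J$, and every non-leading piece has base at least $p$.*
4. *If $j$ is needy, then $x>0$ and $\lambda a_j<W_j\le a_j+(c_j-a_j)(1-p)$.*

*Proof.* The weights on one machine are lengths of disjoint subintervals of $[0,T]$, which gives (1). Parts (2) and (3) follow from the definitions and $C_j\ge p_j$. By (2), a needy job has $C_j>T$ and $a_j<\gamma_j$. Hence $x>0$ and $W_j>\lambda a_j$. By (3), its non-leading pieces have length at most $1-p$. ∎

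**Bills.** For each open or covered machine with load $\ell$, we split $T$ into the *cost* $\min\{\ell,T\}$ and the *gap* $(T-\ell)_+\le\theta-p$.

- The cost is billed to the block. The total cost $q\theta$ of the dummies is billed to $b$.
- The gap is billed to the covering job, or to $f$ if the machine is still open.

In particular, the weight of a job that is not needy covers the cost of a block on $\gamma_j$ machines.

**Observation 6.** *At most $c_j$ positive gaps are billed to $j$, and at most $c_j-1$ if $j=f$. If $j\ne f$, set aside the most loaded machine that $j$ covers. The remaining machines with positive gaps billed to $j$ have loads $\ell_1\le\dots\le\ell_r$ with $\ell_i>\lambda-W_j/i$.*

*Proof.* A machine with a positive gap has load below $\lambda-p_f$, so $f$ would fit on $c_f$ such machines. The last statement holds because the allotments $1,\dots,r$ were rejected. ∎

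## 2 The Exact Factor with Additional Machines

In this section $\lambda=\lambda^*$ and there are $m+50$ machines. The constant is characterized by
$$\int_\theta^1\frac{d\tau}{\lambda-\tau}=\ln\frac{\theta}{\mu}=\frac12. \tag{1}$$
We have $\mu\approx0.43527$. Most estimates only use $\frac37<\mu<\frac12$, which implies $\mu>\frac3{10}\lambda$ and $1-\mu<\frac25\lambda$.

**Lemma 7.** *The gaps of the $r$ machines in Observation 6 sum to at most $W_j/2-c_jx$.*

*Proof.* All loads are at least $\theta$, and fewer than $W/(\lambda-\tau)$ of them are at most $\tau$. By (1), the sum is at most
$$\int_\theta^T\frac{W\,d\tau}{\lambda-\tau}=\frac W2-\int_T^1\frac{W\,d\tau}{\lambda-\tau}\le\frac W2-\frac{xW}{p}.$$
If $x>0$, then $W/p\ge c$. ∎

This explains the constant. A job that does not fit on $q$ idle machines pays $q\theta<W/2$ for the dummies and about $W/2$ for its gaps. The difficulty lies with narrow jobs that end after $T$, whose weight may not cover their cost.

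### 2.1 Placing the Jobs

A piece is *early* if it starts by time $\mu$, and *late* otherwise. A tall job is *special* if $c\in\{2,4\}$ and exactly half of its pieces are early.

**Observation 8.** *If a late piece of a special job $j$ starts at $s$, then $s<2-3\mu<\theta$ and $s\le\lambda-p_j$. Moreover, $p_j<2\mu$.*

*Proof.* Let $S$ be the sum of the starting times of the late pieces. From $c\theta<W\le c-S$ we get $S<\frac c2(1-\mu)$. Each summand exceeds $\mu$, so $s<2-3\mu$. Further, $p_j\le1-S/c\le1-\frac{\mu+s}4$. This gives $p_j<1-\frac\mu2<2\mu$. It also gives $\lambda-p_j\ge\mu+\frac{\mu+s}4\ge s$, because $3s<6-9\mu<5\mu$. ∎

Step 1 first gives each special job a block on $c_j$ machines and each other tall job a block on $\gamma_j$ machines. By Lemma 4 and Observation 8, this takes at most $m$ machines.

Every further big job is tried on top. If it does not fit there, it is *grounded* as described below. The bridge is the first job for which neither is possible.

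A big job is *wide* if $W_j>5\lambda$, and *critical* if $c_j\le2$ and $\frac\lambda3<p_j\le1-\mu$.

**Flat, wide and critical jobs.** If $W_j>\theta$, the job forms a block on $\gamma_j$ idle machines. Jobs with $W_j\le\theta$ are paired in the order in which they are grounded. The first *waits* on a machine of its own, and the second joins it. All resulting blocks have load in $(\theta,\lambda]$.

**All other jobs.** These go into three *boxes*. A box is a separate group of consecutive machines whose time axis is divided into rows:

- Box I has three rows of height $\frac\lambda3$.
- Box II has two rows of height $\frac\lambda2$.
- Box III has two rows of heights $\frac{3\lambda}5$ and $\frac{2\lambda}5$.

A job is appended to the currently shortest row of its box. In a row of height $H$ it takes $\lceil W_j/H\rceil$ machines. The box is extended by idle machines when necessary.

The *price* $\pi_j$ is the maximum of $\lceil W_j/H\rceil H/\lambda$ over the rows of the box. Table 2 assigns the boxes and bounds the prices.

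**Table 2.** Here $y=W_j/\lambda$. From the third line on, $\frac\lambda3<p_j\le1-\mu$, so that $c\ge3$ and $\frac c3<y\le\frac{2c}5$.

| Job | Box | Bound on $\pi_j$ |
|---|---|---|
| $p_j>1-\mu$ | II | $c/2$ |
| $\mu<p_j\le\lambda/3$ | I | $c/3\le 10y/9$ |
| $c=3$ | III | $6/5$ |
| $c=4$, $y\le3/2$ | II | $3/2$ |
| $c=4$, $y>3/2$ | III | $9/5$ |
| $c=5$ | II | $2$ |
| $c=6$ | III | $12/5$ |
| $c\ge7$ | II | $\lceil2y\rceil/2$ |

Every row of the chosen box has height at least $p_j$, so no job gets more than $c_j$ machines. The table shows that
$$\pi_j\le\frac{6W_j}{5\lambda},\qquad\text{or}\qquad p_j>1-\mu\ \text{ and }\ \pi_j\le \frac{c_j}2. \tag{2}$$
For the last line, use $\pi_j\le\frac52$ if $y\le\frac52$, and $\pi_j<y+\frac12$ otherwise. In particular, $\pi_j\le W_j$.

A job takes at most $15$, $10$ and $6$ machines in Boxes I, II and III, respectively. The row lengths within a box differ by at most this number, and the values $H/\lambda$ of its rows sum to $1$. Hence
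$$\text{the boxes use at most }\textstyle\sum_j\pi_j+31\text{ machines.} \tag{3}$$
If the bridge is wide, then $q<W_b/\lambda$. Otherwise $q\le14$.

### 2.2 Analysis

**Lemma 9.** *With this choice of Step 1, Algorithm 1 does not fail.*

*Proof.* Suppose that it fails. Then no machine is idle, and at most one is waiting. We bill $\pi_jT$ to each job in a box. By (3), all bills together amount to at least $(m+50-32)T$. We show that they amount to at most $\sum_{j\in J}v_j+17T$, which contradicts Lemma 5.1.

Call a job of $J$ a *top job* if it is not tall, not grounded and not the bridge. This includes $f$ if $f\ne b$.

First let $x=0$. Then $v_j\ge W_j$ for all $j$, which covers the bills of tall and grounded jobs. A top job that is not flat pays at most $c(1-\theta)<W$. A flat top job that covers a single machine pays at most $1-\theta<W$. Any other flat top job pays at most $2\cdot W/2$ by Lemma 7, since a machine set aside has the smallest gap. The bridge pays at most $q\theta+W_b/2+T\le W_b+15T$. This settles the case $x=0$.

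From now on $x>0$, so $J$ contains no flat job.

**Claim 9.1.** *Every needy tall job is special.*

*Proof of Claim.* Insert $a<W/\lambda$ and $c<2W/\lambda$ into $W\le ap+c(1-p)$. This gives $p<1-\mu$, so $x<\frac17$. Also $v\ge W-cx>W(1-x/\theta)$. If $\gamma\ge4$, then
$$v>(\gamma-1)(\lambda-2x)\ge(\gamma-1)T+3(\mu-x)\ge\gamma T,$$
and the job is not needy. Hence $\gamma\le3$ and $a\le2$.

Let $a_0$ be the number of early pieces. They are leading, so $a_0\le a$. From $c\theta<W\le a_0+(c-a_0)(1-\mu)$ we get $c<3a_0$. From $\lambda a<a+(c-a)(1-\mu)$ we get $c>\frac74a$. This leaves $(a_0,c)\in\{(1,2),(2,4),(2,5)\}$. In the last case $v>5(\theta-x)\ge3T$, so the job is not needy. ∎

The *debt* of a special job is the amount by which its cost exceeds its weight.

**Claim 9.2.** *The debt of a special job is at most $cx$. It is also at most $2p-\theta$ times its number of non-leading pieces.*

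*Proof of Claim.* The cost is $c\min\{p_j,T\}\le W$, which gives the first bound. If all pieces are leading, there is no debt by Lemma 5.2. If no late piece is leading, the debt per non-leading piece is at most $2x\le2p-\theta$.

Otherwise $c=4$ and exactly one late piece is leading. Its weight is at least its length plus $\mu-x$, so the debt is at most $4x-\mu$. The other late piece has base at least $p$, so $p<2-3\mu$ by Observation 8. Hence $2x<4-8\mu\le3\mu-\theta$, which gives $4x-\mu\le2p-\theta$. ∎

Define
$$\delta:=\big(\min\{2x,\;1-2\mu-x\}\big)_+\le\tfrac23(1-2\mu)<0.09 .$$
Let $\xi:=x$ if no critical job is grounded, and $\xi:=\max\{x,\delta\}$ otherwise.

**Claim 9.3.** *After adding at most $x$ in total, the weights can be redistributed so that*

- *(a) every tall job holds at least its cost;*
- *(b) every top job holds at least $c(\theta-p)$;*
- *(c) every grounded critical job holds at least $c\min\{p_j,T/2\}$;*
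- *(d) every other grounded job, and the bridge, holds at least $W-c\xi$.*

*Proof of Claim.* Initially (b) and (d) hold, and (a) holds for all jobs that are not special. A top job can give away $x$ for each machine that it covers, because
$$p_j-2x\ge\mu-x\ge1-\theta-x=\theta-p .$$
Note also that a job $i$ is the feeder of at most $c_i$ pieces.

**Case 1 (no critical job is grounded):** Among the grounded jobs and the bridge, let $g$ be the last one in the order with $C_g\le T$. Call a special job $j$ *roomy* if $\lambda-p_j\ge p_g$. If $g$ does not exist, no job is roomy.

The first attempt to place $g$ on top failed. At that moment, fewer than $c_g$ machines of roomy jobs were open. Job $g$ pays $x$ for each of them and retains (d), since $v_g\ge W_g$. The other machines of roomy jobs were covered by top jobs preceding $g$, and these pay $x$ per machine. This clears the debts of the roomy jobs.

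Now let $j$ be special and not roomy, and let $i$ be one of its feeders. Observation 8 gives $C_i<\theta\le T$ and $p_i\le C_i\le\lambda-p_j$. So $i$ is not tall. If $g$ exists, then $p_i<p_g$, so $i$ comes after $g$. In either case $i$ is a top job that has paid nothing in the previous paragraph.

Since $v_i\ge W_i\ge c_ip$, job $i$ can pay $2p-\theta$ for each piece that it feeds and retain (b). By Claim 9.2, this clears the remaining debts.

**Case 2 (some critical job $g$ is grounded):** When $g$ was tried on top, at most one open machine had load at most $2\mu\le\lambda-p_g$. By Observation 8, all but at most one of the machines of special jobs were already covered. The covering top jobs pay $x$ per machine, and we add $x$ for the exception. This gives (a).

Suppose that a grounded critical job $j$ falls short of (c). By Lemma 5.2, $C_j>T$, the job has no leading piece, and the shortfall is at most $2x$. The bases $\beta$ of its pieces sum to at most $c-W\le c(1-p)$. So the shortfall is also at most
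$$\sum_\beta\Big(\beta-\frac T2\Big)\le\frac c2(1-2\mu-x).$$
Thus it is at most $\min\{\delta,\sum_\beta(\beta-T/2)\}$. It is covered if, for each piece of $j$, the feeder $i$ pays $\min\{\delta,(C_i-T/2)_+\}$.

We check that the feeders can afford this. If $c_j=2$, then $C_i<2-\frac{2\lambda}3-\mu<0.61$. If $c_j=1$, then $C_i<1-\frac\lambda3<0.61$. So $i$ is not tall and $v_i\ge W_i$.

- If $i$ is a top job, it retains at least $c_i(p-x-\delta)\ge c_i(1-\theta)$, which gives (b).
- If $i$ is a grounded critical job, the starting times of its pieces sum to $c_iC_i-W_i<2(0.61-\frac\lambda3)<\mu$. All its pieces are therefore leading, and $v_i=c_iC_i$. It retains at least $c_i\min\{C_i,T/2\}$, which gives (c).
- Otherwise $i$ retains at least $W_i-c_i\delta$, which gives (d). ∎

**Claim 9.4 (Analytical Properties).**
1. $\frac{6}{5\lambda}\,pT\le p-\xi$.
2. *If $p_j\ge\max\{p,1-\mu\}$, then $T/2\le p_j-\xi$.*
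3. *If $p<\frac12$, then $(1-\frac{2\mu}\lambda)\,p\ge1-2\mu+x$.*

The proof is in Appendix B. It remains to compare the redistributed weights with the bills. Tall jobs and top jobs can pay by (a), (b) and Observation 6.

*Grounded critical jobs.* A job with $c=2$ holds at least its cost $\min\{W,T\}$. Jobs with $c=1$ are paired. Put $\phi(y):=\min\{y,T/2\}$. A pair with lengths $y\ge y'$ costs at most $2\phi(y)$ and holds at least $\phi(y)+\phi(y')$. The pairs are formed in non-increasing order of length, so the differences $\phi(y)-\phi(y')$ sum to at most $T$.

*Other grounded jobs.* A wide job has $\gamma<W/\lambda+1\le\frac{6W}{5\lambda}$. Together with (2), this shows that the bill is at most $\frac{6W}{5\lambda}T$, or at most $cT/2$ with $p_j>1-\mu$. By Claim 9.4 and $W/p\ge c$, it is at most $W-c\xi$.

*The bridge.* By Lemma 7, its bill is at most $q\theta+W/2-cx+T$. If it is not wide, this is at most $W-c\xi+15T$, because $q\le14$, $\xi\le2x$ and $cx\le W/2$. If it is wide and $\xi=x$, this is at most $W-c\xi+T$, because $q\theta<W/2$.

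Finally, let the bridge be wide and $\xi>x$. Then $x<1-2\mu-x$, so $p<\frac12$ and $T>2\mu$. Moreover, some critical job was grounded. At that moment at most one open machine had load at most $2\mu$. Machines opened later in Step 1 belong to critical or wide jobs and have load above $\frac{2\lambda}3>2\mu$. So apart from the dummies and one further machine, each gap is at most $T-2\mu$. The bill is therefore at most
$$q\theta+q(2\mu-\theta)+c(T-2\mu)+T\;\le\;\frac{2\mu}\lambda W+c(1-2\mu-x)+T\;\le\; W-2cx+T,$$
where the last step is Claim 9.4.3. This is at most $W-c\xi+T$.

Altogether, the bills exceed $\sum_{j\in J} v_j$ by at most $x+T+15T\le17T$. ∎

*Proof of Theorem 1.* By Lemma 9, all big jobs are placed. Apply Step 3 to the machines outside the boxes. If a small job did not fit, each of them would be busy for more than one time unit. By (3) and $\pi_j\le W_j$, we would get $\sum_jW_j\ge m+50-31>m$, which is impossible. ∎

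## 3 A Bound without Additional Machines

We now use $m$ machines and $\lambda=\frac32$. Thus $\mu=\frac12$, $\theta=\frac34$ and $x\le\frac14$.

A big job has *kind 1* if $W\le\frac34$. It has *kind* $r\in\{3,5\}$ if it is not tall, $c=r$ and $\gamma=\frac{r+1}2$.

Step 1 gives each job a block on $\gamma_j$ idle machines, with one exception. If an unpaired job of the same kind $r$ is present, the two are stacked on $r$ machines instead. This needs only $\gamma_j-1$ idle machines. All tall jobs fit by Lemma 4, and the bridge satisfies $3q<2W_b$.

Before Step 2, an unpaired job of kind 1 is padded to length $\frac34$, so that all loads are at least $\theta$. The padding is deleted with the dummies.

*Proof of Theorem 3.* If Algorithm 1 does not fail, then Step 3 succeeds because $\sum_jW_j\le m$. If it fails, the bills sum to exactly $mT$. We contradict Lemma 5.1 by showing that the *surplus*, that is, the total weight minus all bills, is positive.

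**Case 1 ($x=0$):** Here $v_j\ge W_j$ for all $j$. So the blocks of Step 1 are paid for, up to a padding of less than $\frac14$. A job of Step 2 that is not flat pays at most $c/4<W/2$ for gaps. If it is the bridge, it also pays $3q/4<W/2$ for the dummies.

For a flat job of Step 2, let $N:=\lceil2W\rceil-1\ge1$. The $i$-th gap in Observation 6 is less than $W/i-\frac12$. So there are at most $N$ such gaps, and the $N$-th is at most $W-N/2$. They sum to at most $W-\frac{N+1}4$. If the job is the bridge, the dummies cost $3q/4\le N/4$.

A flat job therefore pays at most $W-\frac14$, plus at most $\frac14$ for a machine set aside. Job $f$ is flat and has no such machine, so the surplus is positive.

**Case 2 ($x>0$):** Every job of $J$ has weight at least $c(p-x)=c/2$.

Consider a needy job. Lemma 5.4 and $1-p<\frac12$ give $a\ge1$, $c\ge2a+1$ and $W<\frac34c$. Since $c/2\le v<\gamma$, the number $c\ge3$ is odd, $\gamma=\frac{c+1}2$, and
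$$\tfrac34(c-1)<W\le ap+c(1-p)\le c-\tfrac{c+1}2\,p .$$
Hence $x<\frac1{c+1}$. The deficit $\min\{W,\gamma T\}-v$ is less than
$$\tfrac{c+1}2(1-x)-\tfrac34(c-1)+cx=\tfrac{5-c}4+\tfrac{c-1}2\,x .$$
This is negative for $c\ge7$, so the job has kind 3 or 5. For kind 5, the deficit is less than $2x$. For kind 3, it is at most $3x$, and $3p\le W\le3-2p$ forces $x\le\frac1{10}$.

A stacked pair of kind $r$ has weight at least $r$ and pays for itself. Let $D$ be the total deficit of the unpaired jobs of kinds 3 and 5. Then
$$D<\min\{5x,\tfrac12\},\qquad\text{and }D<2x\text{ if }x>\tfrac1{10}\text{ or no job of kind 3 is unpaired.}$$

The padding costs at most $\frac14-x$, which also bounds each gap. Thus all jobs after the bridge can pay. If $f\ne b$, then $f$ has at least $\frac{c_f}2-\frac{c_f-1}4\ge\frac12$ left.

From now on, $W$ and $c$ refer to the bridge. Let $R:=W-\frac c4-\frac{3q}4$. The bridge has at least $R$ left, and at least $R+\frac14-x$ if $f=b$. So the surplus is at least $R-D$, and at least $R+\frac14-D$ if $f\ne b$. From $W\ge cp$ and $W>\frac32q$ we obtain
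$$R\ge\frac{c-3q}4+cx,\qquad R>\frac{3q-c}4,\qquad\text{and hence}\quad R>\frac{cx}2 .$$

- If $c=1$, then $q=0$. There is no padding, since $b$ would have joined that job. The surplus is at least $R+\frac14-x-D\ge\frac12-D>0$.
- If $c=2$, then $q=0$ and $R>\frac12$.
- If $c=3$, then $b$ has kind 3. If a job of this kind is unpaired, then $q=0$ and $R>\frac12$. Otherwise $q\le1$ and $R\ge3x>D$.
- If $c=4$, then $q\le1$ and $R\ge\frac14+4x\ge5x$.
- If $c\ge5$, then $R>D$ whenever $c\ge3q$, $c\ge10$ or $x>\frac1{10}$.

It remains to treat $5\le c\le9$, $c<3q$ and $x\le\frac1{10}$. If $f\ne b$, then $R+\frac14>\frac12>D$.

If $f=b$, then $W=cp\le\frac35c$, so $\frac c3<q<\frac{2c}5$. This forces $c=8$ and $q=3$, and so $x>\frac1{16}$. By Observation 6, a seventh positive gap is less than $W/7-p=p/7<2x$. Using this bound in place of $\frac14-x$, and $R=8x-\frac14$, the surplus is at least $R+(\frac14-x)-2x-D=5x-D>0$. ∎

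## 4 Conclusion

Up to a constant number of machines, forbidding monotone jobs to grow costs a factor of exactly $\frac{2\sqrt e}{2\sqrt e-1}$ in the worst case, whether or not contiguity is required.

Two questions remain open. First, we have not optimized the number $50$, and we conjecture that Theorem 1 holds with no additional machines. Second, we charge a job the work of its final allotment. One could instead let it progress at rate $1/t_j(k)$ while it holds $k$ machines. The two conventions give the same optimum for linear speedup up to a cap, but our upper bounds do not cover the second convention for other speedups.

## A Worst Case Instance

*Proof of Lemma 2.* We may assume that $\rho\in[\frac43,\lambda^*)$ is rational. Then
$$\kappa:=\ln\frac{\rho}{2(\rho-1)}-\frac12\in\Big(0,\frac15\Big).$$
For a large integer $W$, put
$$z:=\lfloor\kappa W\rfloor-1,\qquad q:=\lfloor W/\rho\rfloor-z,\qquad m:=\lfloor W/(\rho-1)\rfloor-z .$$

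There is one parallel job with $t(k)=W/k$. For each $i$ with $q<i\le m$, there is a sequential job whose processing time on any number of machines is
$$\ell_i:=\max\Big\{\frac\rho2,\ \rho-\frac W{i+z}\Big\}\le1 .$$
All jobs are monotone. Put $\ell_i:=0$ for $i\le q$.

**The growing schedule.** Start sequential job $i$ on machine $i$ at time $0$. The parallel job takes over each machine as it becomes free and ends at time $1$. At a time $\tau<\rho/2$ it holds $q$ machines. At a later time $\tau<1$ it holds $\lfloor W/(\rho-\tau)\rfloor-z$ machines. Its pieces have total length at least
$$\frac\rho2\cdot\frac W\rho+\int_{\rho/2}^1\frac{W\,d\tau}{\rho-\tau}-(z+1)=(1+\kappa)W-(z+1)\ge W .$$

**Moldable schedules.** Suppose that a moldable schedule on $m+z$ machines has makespan below $\rho$. Then no two sequential jobs share a machine. The parallel job uses $k>W/\rho$ machines, so $i:=k-z$ satisfies $q<i\le m$.

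The parallel job avoids only $m-i$ machines. It therefore shares a machine with one of the sequential jobs $i,\dots,m$. That machine is busy for at least $\ell_i+W/k\ge\rho$, a contradiction.

Since $m\le3W$, we have $z\ge\kappa m/6$ for large $W$. So we can take $\eta=\kappa/6$. ∎

## B Analysis Proofs

*Proof of Claim 9.4.* For the first two parts it suffices to treat $\xi=x$ and $\xi=\delta>0$.

**Part 1.** We have $pT=p(\lambda-p)\le\lambda^2/4$. So the left side is at most $\frac3{10}\lambda\le\mu=p-x$, which settles $\xi=x$.

Now let $\xi=\delta$. If $p\le\frac\lambda3$, the left side is at most $\frac4{15}\lambda$, while
$$p-\delta\ge p-2x=2\mu-p\ge\tfrac35\lambda-\tfrac13\lambda=\tfrac4{15}\lambda .$$
If $p>\frac\lambda3$, then $T<\frac23\lambda$ and the left side is at most $\frac45p$. In this case $\delta\le1-\mu-p\le\frac25\lambda-p<\frac p5$.

**Part 2.** First, $T+2x=(1-\mu)+p\le2p_j$. Second, $2\delta\le2x+(1-2\mu-x)$, so $T+2\delta\le2(1-\mu)\le2p_j$.

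**Part 3.** Since $x=p-\mu$ and $p<\frac12$, the left side exceeds the right side by
$$3\mu-1-\frac{2\mu p}\lambda>3\mu-1-\frac1{2\sqrt e}>0.305-0.304>0 .$$
∎
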